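\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\title{A Short Proof of the Region Count Bound\\ via Single-Sample Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large learning rates appear to steer neural networks towards simple decision boundaries. \citet{li2025} made this precise for two-layer ReLU networks at the edge of stability: with learning rate $\eta$ and $N$ training inputs of norm at least $r$, the segment between two training inputs has on average $O(N/(r^2\eta))$ decision regions. We give a short, self-contained proof of this theorem. One term of the Hessian already limits the number of neurons active at a training input. Every such segment therefore sees only a narrow subnetwork, which has few affine pieces. The proof needs no matching of regions to neurons and no averaging, and it gives the bound for every pair of training inputs.
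\end{abstract}

\section{Introduction}
An overparameterized network can fit its training data in many ways, and the preference of the optimizer among these fits is known as its \emph{implicit bias}. For linear classifiers this preference can be described by the margin \citep{soudry2018}. For nonlinear networks, it is attractive to use a quantity that depends on the predicted labels alone.

The \emph{region count} is such a quantity: it is the number of connected pieces into which the predicted labels divide a set of inputs. \citet{li2025} observed that it tracks the generalization gap and decreases as the learning rate grows. Their main theorem explains the second observation for two-layer ReLU networks. If the sharpness of the loss has order $1/\eta$, then the average region count on segments between training inputs is $O(N/(r^2\eta))$, whatever the width of the network.

This paper makes two contributions:
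\begin{enumerate}
\item We prove that theorem under the same assumptions by a direct argument, which uses no auxiliary lemma or cited result. The argument bounds the region count of every pair, by the same explicit quantity that \citet{li2025} obtain for the average.
\item We show that this quantity is optimal up to an additive $1$ as a bound on individual pairs, and that the argument also applies to higher-dimensional convex hulls. Neither fact is needed for the main proof.
\end{enumerate}

\section{Related Works}
\paragraph{Learning Rate and Sharpness}
\citet{cohen2021} documented that the top Hessian eigenvalue under gradient descent tends to settle near $2/\eta$. For shallow ReLU networks, upper bounds on this eigenvalue have been converted into weighted bounds on second derivatives of the predictor \citep{mulayoff2021,nacson2023,qiao2024}. Large steps have also been linked to sparse activations \citep{andriushchenko2023}, and \citet{peng2026} relate activation sparsity to a trace-based measure of flatness through per-sample gradient norms.

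\paragraph{Linear Regions and Decision Regions}
Bounding the label changes of a univariate network by counting its affine pieces is a standard device, which we borrow; see \citet[Section~2.1]{telgarsky2015}. The number of affine pieces along a line has been studied at initialization \citep{hanin2019} and after gradient flow \citep{safran2022}. \citet{somepalli2022} counted decision regions on planes through training points.

The closest work is \citet{li2025}, which contains the only earlier proof of the theorem that we know of. The idea of passing from sharpness to region counts through active neurons is theirs, and they also use the rank-one form of the per-sample Hessian. Our contribution is a simpler argument for this connection, together with the stronger conclusion that it yields.

\section{Motivation}
The proof of \citet[Appendix~D]{li2025} has three stages. The first and longest picks a witness point in each region and assigns a neuron to every three consecutive witnesses. It shows by contradiction that some neuron switches within each triple, and by a second contradiction that this neuron switches between the ends of the segment. It then makes the assignment injective, with a sign rule for neighboring triples and a separate argument for distant ones. The second stage compares the top eigenvalue of the Hessian with the sum of the top eigenvalues of all $N$ per-sample Hessians. The third combines these estimates in a double sum over pairs.

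The assignment is the delicate part. The printed sign rule asks for a switching neuron whose pre-activation, multiplied by its output weight, agrees in sign with the network at the last witness of the triple. Such a neuron need not exist.

\begin{example}[The Sign Rule]
Let $\sigma(z)=\max\{z,0\}$. On inputs $(s,1)$ with $-1\le s\le1$, consider the network
\[
\sigma(-4s)+\sigma(2s+3)-\sigma(4)=2|s|-1 .
\]
Its signs at the witnesses $s=-1,0,1$ alternate, and only the first neuron switches. At $s=1$ that neuron has signed pre-activation $-4$, while the network has value $1$.
\end{example}

The rule can be repaired by selecting on the sign of the output weight alone, so the theorem is not in doubt. However, the whole assignment is unnecessary. If we cut the segment where neurons switch, the pieces do not overlap, and there is no injectivity to check. Likewise, if we keep just one term of the Hessian, we obtain a bound for each input, and there are no sums to estimate.

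\section{Preliminary}
We use the model of \citet[Section~6.2]{li2025}. The network is
\[
f_W(x)=\sum_{i=1}^p a_i\,\sigma(w_i^\top x),\qquad x\in\R^d,
\]
where $W=(w_1,\dots,w_p)$ is viewed as a vector in $\R^{pd}$. The signs $a_i\in\{1,-1\}$ are drawn at initialization and then frozen; their distribution plays no role. Neuron $i$ is \emph{active} at $x$ if $w_i^\top x>0$. Given data $(x_j,y_j)_{j=1}^N$, let $(W_t)_{t\ge0}$ be the iterates of gradient descent with learning rate $\eta$ on
\[
L(W)=\frac1{2N}\sum_{j=1}^N\bigl(y_j-f_W(x_j)\bigr)^2 .
\]
The predicted label at $x$ is $1$ if $f_W(x)>0$, and $0$ otherwise. Other conventions for ties are covered in Section~\ref{sec:variations}.

\begin{definition}[Region Count]
A \emph{region} of $U\subseteq\R^d$ is a maximal path-connected subset of $U$ on which the predicted label is constant. We write $R_U$ for the number of regions, and $R(x,x',W)$ for this number when $U$ is the segment from $x$ to $x'$.
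\end{definition}

\section{Sharpness Bounds the Region Count of Every Pair}
The two assumptions are those of \citet{li2025}, with the implicit constants named.

\begin{assumption}[Nondegeneracy]\label{asm:data}
Every training input has $\|x_j\|\ge r>0$. Almost surely, every iterate $W_t$ has $w_i^\top x_j\ne0$ for all $i$ and $j$.
\end{assumption}

The second condition makes the loss smooth near each iterate, so that its Hessian is defined.

\begin{assumption}[Edge of Stability]\label{asm:eos}
From some step $T$ onwards the sharpness is $\Theta(1/\eta)$. That is, for constants $0<c\le C$ and all $t\ge T$,
\[
c/\eta\le\lambda_{\max}\bigl(\nabla^2L(W_t)\bigr)\le C/\eta .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:data} and~\ref{asm:eos}, the following holds almost surely. For every $t\ge T$ and every pair of training inputs $x_j,x_k$,
\[
R(x_j,x_k,W_t)\le 2M+2\le\frac{4CN}{r^2\eta},
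\qquad\text{where } M=\frac{N}{r^2}\,\lambda_{\max}\bigl(\nabla^2L(W_t)\bigr).
\]
In particular, for independent uniformly chosen training inputs $X,X'$,
\[
\E_{X,X'}[R(X,X',W_t)]=\frac1{N^2}\sum_{j=1}^N\sum_{k=1}^N R(x_j,x_k,W_t)=O\!\left(\frac{N}{r^2\eta}\right).
\]
\end{theorem}

The last display is the theorem of \citet{li2025}. The full proof is in Appendix~\ref{app:proof}, and its idea is that $2M$ acts as the width of the network on each segment. A training input with more than $M$ active neurons would by itself make the loss too sharp. A segment therefore sees at most $2M$ neurons. These create at most $2M+1$ affine pieces, and hence at most $2M+2$ regions.

\section{Tightness and Variations}\label{sec:variations}
We now check what the short argument loses and how it responds to changes in the setting. The two propositions are proved in Appendix~\ref{app:more}.

\paragraph{Using a Single Sample.}
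Discarding $N-1$ terms of the Hessian costs essentially nothing in the worst case.

\begin{proposition}\label{prop:tight}
For all integers $N\ge2$ and $m\ge1$, there are $N$ unit-norm training inputs with targets, a network, and a learning rate for which gradient descent is stationary, both assumptions hold with $r=1$ and $c=C=2$, and
\[
M=m,\qquad R(x_j,x_k,W)\ge2M+1\quad\text{for all }j\ne k .
\]
\end{proposition}

The weights here are chosen by hand. The proposition makes no claim about typical random initializations.

\paragraph{Higher Dimensions.}
\citet{li2025} measure region counts on convex hulls of several training inputs, while their theorem concerns segments. The bound on active neurons applies equally well to these hulls.

\begin{proposition}\label{prop:hull}
In the setting of Theorem~\ref{thm:main}, the convex hull $U$ of any $q+1$ training inputs satisfies
\[
R_U\le2\sum_{\ell=0}^{q}\binom{\lfloor(q+1)M\rfloor}{\ell}.
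\]
\end{proposition}

\paragraph{Ties.}
Assigning label $1$ to the points with $f_W(x)=0$ leaves the proof of Theorem~\ref{thm:main} unchanged. If these points receive a third label, the label changes at most twice on each affine piece. The bound becomes $4M+3\le7M$, which has the same order.

\section{Conclusions and Future Directions}
The region count bound holds because sharpness limits the number of active neurons at each training input separately. This gives a short proof and a guarantee for every pair. By Proposition~\ref{prop:tight}, a better dependence on $N$ would require further information about the data or the trajectory. It would be interesting to identify natural conditions of this kind, and to find a counterpart of the argument for deeper networks.

\section*{Impact Statement}
This work simplifies a mathematical proof. It introduces no new data, model, or training method.

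\begin{thebibliography}{99}

\bibitem[Andriushchenko et~al.(2023)]{andriushchenko2023}
M.~Andriushchenko, A.~Varre, L.~Pillaud-Vivien, and N.~Flammarion.
SGD with large step sizes learns sparse features.
\emph{ICML}, 2023. arXiv:2210.05337.

\bibitem[Cohen et~al.(2021)]{cohen2021}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability.
\emph{ICLR}, 2021.

\bibitem[Hanin and Rolnick(2019)]{hanin2019}
B.~Hanin and D.~Rolnick.
Complexity of linear regions in deep networks.
\emph{ICML}, 2019. arXiv:1901.09021.

\bibitem[Li et~al.(2025)]{li2025}
J.~Li, J.~Xu, Z.~Wang, H.~Zhang, and J.~Zhang.
Understanding nonlinear implicit bias via region counts in input space.
\emph{ICML}, PMLR 267:36597--36613, 2025. arXiv:2505.11370.

\bibitem[Mulayoff et~al.(2021)]{mulayoff2021}
R.~Mulayoff, T.~Michaeli, and D.~Soudry.
The implicit bias of minima stability: A view from function space.
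\emph{NeurIPS}, 2021.

\bibitem[Nacson et~al.(2023)]{nacson2023}
M.~S. Nacson, R.~Mulayoff, G.~Ongie, T.~Michaeli, and D.~Soudry.
The implicit bias of minima stability in multivariate shallow ReLU networks.
\emph{ICLR}, 2023. arXiv:2306.17499.

\bibitem[Peng et~al.(2026)]{peng2026}
Z.~Peng, J.~Zhang, L.~Qi, Y.~Gao, and Y.~Shi.
Towards the connection between activation sparsity and flat minima.
arXiv:2605.25612, 2026.

\bibitem[Qiao et~al.(2024)]{qiao2024}
D.~Qiao, K.~Zhang, E.~Singh, D.~Soudry, and Y.-X. Wang.
Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes.
arXiv:2406.06838, 2024.

\bibitem[Safran et~al.(2022)]{safran2022}
I.~Safran, G.~Vardi, and J.~D. Lee.
On the effective number of linear regions in shallow univariate ReLU networks: Convergence guarantees and implicit bias.
\emph{NeurIPS}, 2022. arXiv:2205.09072.

\bibitem[Somepalli et~al.(2022)]{somepalli2022}
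G.~Somepalli et~al.
Can neural nets learn the same model twice? Investigating reproducibility and double descent from the decision boundary perspective.
\emph{CVPR}, 2022.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70), 2018.

\bibitem[Telgarsky(2015)]{telgarsky2015}
M.~Telgarsky.
Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem[Zaslavsky(1975)]{zaslavsky1975}
T.~Zaslavsky.
Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes.
\emph{Memoirs of the American Mathematical Society}, no.~154, 1975.

\end{thebibliography}

\appendix

\section{Proof}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $W=W_t$ with $t\ge T$, on the almost sure event of Assumption~\ref{asm:data}. Let $g_j\in\R^{pd}$ have $i$-th block $a_ix_j$ if neuron $i$ is active at $x_j$, and $0$ otherwise. No $w_i^\top x_j$ vanishes, so $f_V(x_j)=g_j^\top V$ for all $V$ near $W$. Hence, for each $j$,
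\[
N\,\nabla^2L(W)=\sum_{k=1}^N g_kg_k^\top\succeq g_jg_j^\top .
\]
Comparing top eigenvalues gives $r^2M\ge\|g_j\|^2$. Each active neuron contributes $\|x_j\|^2\ge r^2$ to $\|g_j\|^2$, so \emph{at most $M$ neurons are active at any training input}.

On a segment between two training inputs, a neuron that is inactive at both ends outputs zero throughout. At most $2M$ neurons remain, each with at most one kink. Their kinks cut the segment into at most $2M+1$ closed intervals on which $f_W$ is affine. An affine function is monotone, so each interval meets at most two regions. Each interval after the first shares an endpoint with its predecessor, and so adds at most one new region. Thus there are at most $2M+2$ regions.

Finally, the Hessian is nonzero by Assumption~\ref{asm:eos}. So some neuron is active at some training input, which gives $M\ge1$ and $2M+2\le4M\le4CN/(r^2\eta)$.
\end{proof}

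\section{Proofs of the Additional Results}\label{app:more}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix $\frac12<\theta_1<\dots<\theta_{m+1}=1$ and let
\[
\phi(s)=\sum_{i=1}^m(-1)^{i-1}b_i\,\sigma(s-\theta_i).
\]
The value $\phi(\theta_{i+1})$ involves only $b_1,\dots,b_i$. We may therefore choose $b_1,\dots,b_m>0$ in turn, each large enough that $(-1)^{i-1}\phi(\theta_{i+1})>0$.

Let $x_j=e_j$ be the standard basis vectors of $\R^N$, and let $\mathbf 1$ be their sum. For each $j\le N$ and $i\le m$, take a neuron with weight $b_i(e_j-\theta_i\mathbf 1)$ and output sign $(-1)^{i-1}$. Its pre-activation is positive at $e_j$ and negative at every other training input. The vectors $g_j$ of Appendix~\ref{app:proof} are then orthogonal with squared norm $m$. So the sharpness is $m/N$, and $M=m$. With targets $y_j=f_W(x_j)$ and $\eta=2N/m$, gradient descent started at $W$ stays there, and both assumptions hold as stated.

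For $j\ne k$ and $0\le s\le1$, we have $f_W(se_j+(1-s)e_k)=\phi(s)+\phi(1-s)$. This equals $0$ at $s=\frac12$, and it equals $\phi(\theta_{i+1})$ at both $s=\theta_{i+1}$ and $s=1-\theta_{i+1}$. The labels therefore alternate along the $2m+1$ points
\[
1-\theta_{m+1}<\dots<1-\theta_2<\tfrac12<\theta_2<\dots<\theta_{m+1},
\]
so these points lie in distinct regions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
We use the classical fact that at most $n$ hyperplanes divide a real affine space of dimension at most $q$ into at most $\sum_{\ell=0}^q\binom n\ell$ open cells \citep{zaslavsky1975}.

A neuron that is inactive at all $q+1$ inputs outputs zero on $U$. By Appendix~\ref{app:proof}, at most $n=\lfloor(q+1)M\rfloor$ neurons remain. On the affine span of $U$, each of their pre-activations is either constant or vanishes exactly on a hyperplane. The closures of the resulting cells are convex and cover $U$. On the intersection of one such closure with $U$, the function $f_W$ is affine, so each of the two labels occupies a convex set. Every such intersection therefore meets at most two regions, and the bound follows.
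\end{proof}

\end{document}
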